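# Private Learning of Linear Orders with One Counter

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A rule learned from personal records can betray the people who supplied them. The obvious way to locate a threshold, for instance, is to report the smallest value observed above it, and that value belongs to somebody. Differential privacy, introduced in [11], prevents this by limiting the influence of each record. We show that, when the measure on the sample space is known, it is enough to slow the obvious learner down and add noise.

The sets to be learned are the upwards-closed subsets of $[0,1]$. No private learner is accurate for them under all measures at once, whether privacy is pure [3] [8] or approximate [2]. The main theorem of Brown [6] supplies a purely private learner for each Borel probability measure separately. For the uniform measure, privacy $\alpha$, loss $\epsilon$, and failure probability $\delta$ are attained with $O(\alpha^{-1}\epsilon^{-1}\log(1/\alpha\epsilon\delta))$ data [6, Lemma 9]. For a general measure, $\ell$ data give privacy $\ell^{-1/12}$ and loss $O(\ell^{-1/4}\log\ell)$ [6, Lemma 13]. Brown defines a statistic on well-spread samples, takes a Lipschitz extension to all samples, and perturbs it. Point masses require a second construction and a uniform convergence theorem. We obtain both results from one short argument, which gives every measure the bound Brown proves for the uniform one.

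The simplest earlier proof we know specializes a general method: replace the class by a finite cover, as in [5], and run the learner of [14], which selects a member of the cover with the exponential mechanism of [16]. Versions appear in [4, Section 6.2], [1], and [13, Section 6.3]; see also [8]. That method handles every class of finite VC dimension, and we claim no improvement on its rate. Written out for thresholds, it still needs the cover, the privacy and utility theorems for the exponential mechanism, and multiplicative Chernoff bounds with a union bound to compare empirical and true errors. Our proof never computes an empirical error, and it uses no private selection, Chernoff bound, or union bound. Privacy follows from comparing two adjacent integers, and accuracy from a one-line recursion for an expectation.

Since the upwards-closed sets form a chain, it suffices to estimate the measure of the target. The fraction of positive labels is an estimate, but it needs on the order of $\epsilon^{-2}$ data. The maximum of $\mu[x,1]$ over the positive examples $x$ converges faster, but one datum can move it a long way. We therefore use a running maximum which may rise by only one small step per datum.

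This statistic is the extreme case, for the top quantile, of the Frugal-1U streaming algorithm of Ma, Muthukrishnan, and Sandler [15]. Cafaro, Coluccia, Epicoco, and Pulimeno [7] observed that Frugal-1U has bounded sensitivity and made it private by adding noise. Dwork and Feldman [10] use a different walk through the sample to predict single labels of a threshold privately. Our noise is the geometric mechanism of [12], and our recursion is the coupon collector's calculation, in the form known as multiplicative drift [9]. The plan of perturbing a stable estimate of the threshold is Brown's. Our contribution is the observation that this counter, fed the values $\mu[x,1]$, proves the whole theorem, point masses included.

Section 2 fixes definitions. Section 3 constructs the learner and shows that it is private, and Section 4 shows that it is accurate, completing the proof. Section 5 substitutes parameters to recover the bounds in the form Brown states them. No proof relies on a cited result.

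## 2 Learners

Write $I=[0,1]$, and fix a Borel probability measure $\mu$ on $I$. Let $\mathfrak Y$ be the class of upwards-closed subsets of $I$, that is, the intervals $(x,1]$ and $[x,1]$. Of any two members of $\mathfrak Y$, one contains the other, so

$$\mu(A\triangle B)=|\mu A-\mu B|\qquad(A,B\in\mathfrak Y).\tag{1}$$

A *sample* of length $\ell\ge1$ is any sequence $\eta=((x_1,y_1),\dots,(x_\ell,y_\ell))$ in $I\times\{0,1\}$. It is *drawn for* $A\in\mathfrak Y$ if the $x_i$ are independent with law $\mu$, and $y_i=1$ exactly when $x_i\in A$. Logarithms are natural.

**Definition 1.** A *learner* $\Lambda$ assigns to each sample a probability measure on $\mathfrak Y$.¹ It is *$(\ell,\alpha)$-private* if

$$\Lambda(\eta)(\mathcal E)\le e^{\alpha}\Lambda(\nu)(\mathcal E)$$

for every event $\mathcal E$ and all samples $\eta,\nu$ of length $\ell$ differing in one position. The samples need not be consistent with any member of $\mathfrak Y$.

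**Definition 2.** The *loss* of $\Lambda$ on $\eta$ for the target $A$ is

$$L_A(\eta)=\mathbf E_{B\sim\Lambda(\eta)}\,\mu(A\triangle B).$$

The learner is *$(\ell,\epsilon,\delta)$-accurate* if, for every $A\in\mathfrak Y$, a sample $\eta$ of length $\ell$ drawn for $A$ satisfies $L_A(\eta)<\epsilon$ with probability greater than $1-\delta$.²

¹ Our measures have countable support, so any $\sigma$-algebra on $\mathfrak Y$ will serve.

² These are the notions used in [6]. By Fubini's theorem, $L_A(\eta)$ is the $L^1(\mu)$ distance between the indicator of $A$ and the learner's prediction $x\mapsto\Pr(x\in B)$, so Brown's accuracy is $1-L_A(\eta)$.

## 3 Privacy by Counting

Fix a positive integer $N$ and a real number $\alpha>0$. We measure mass in steps of size $1/N$.

**Definition 3.** The *counter* starts at $k_0=0$ and reads the sample in the order given:

$$k_i=\begin{cases}k_{i-1}+1&\text{if }y_i=1\text{ and }N\mu[x_i,1]>k_{i-1},\\ k_{i-1}&\text{otherwise.}\end{cases}$$

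Its final value is $K(\eta)=k_\ell$. This is a Borel function of $\eta$, because $\mu[x,1]$ is monotone in $x$.

**Lemma 1.** *If $\eta$ and $\nu$ differ in one position, then $|K(\eta)-K(\nu)|\le1$.*

*Proof.* The two counters agree before that position and differ by at most one just after it. From then on they read the same data. Equal counters stay equal. If they stand at $k$ and $k+1$, any datum which advances the higher also advances the lower, so the gap does not grow. †

To turn an integer $j$ back into a set, fix in advance some $B_j\in\mathfrak Y$ for which $|N\mu B_j-j|$ is within $1$ of its infimum over $\mathfrak Y$.³ Thus

$$|N\mu B_j-j|\le|N\mu A-j|+1\qquad(j\in\mathbf Z,\ A\in\mathfrak Y).\tag{2}$$

Let $Z$ be a random integer, independent of the sample, with $\Pr(Z=z)=ce^{-\alpha|z|}$, where $c=(1-e^{-\alpha})/(1+e^{-\alpha})$. Then

$$\mathbf E|Z|=\frac{2ce^{-\alpha}}{(1-e^{-\alpha})^2}=\frac1{\sinh\alpha}\le\frac1\alpha.\tag{3}$$

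**Definition 4.** On the sample $\eta$, the learner $\Lambda_{N,\alpha}$ outputs $B_{K(\eta)+Z}$.

**Lemma 2.** *The learner $\Lambda_{N,\alpha}$ is $(\ell,\alpha)$-private for every $\ell$.*

*Proof.* The probability of an event $\mathcal E$ is $\sum_{j:B_j\in\mathcal E}ce^{-\alpha|j-K(\eta)|}$. By Lemma 1, changing one datum multiplies each term by at most $e^\alpha$. †

³ If $\mu$ has no point masses, every $B_j$ may be taken of the form $(x,1]$. The learner then stays within the smaller hypothesis class which [6] uses for the uniform measure.

## 4 Fixed Measure Accuracy

The counter stops once it reaches $N\mu A$. Until then, its chance of advancing is at least the remaining distance divided by $N$.

**Lemma 3.** *If $\eta$ has length $\ell$ and is drawn for $A\in\mathfrak Y$, then $|K(\eta)-N\mu A|<1$ with probability at least $1-N(1-N^{-1})^\ell$.*

*Proof.* Put $a=N\mu A$. If $x\in A$, then $[x,1]\subset A$, so $N\mu[x,1]\le a$. The counter therefore advances only from values below $a$, and $K(\eta)<a+1$ always.

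For $k\ge0$, let $U_k=\{x\in I:N\mu[x,1]\le k\}$. This set is upwards-closed. If it is nonempty, it is the union of a nondecreasing sequence of intervals $[x,1]$ with $x\in U_k$. Hence $\mu U_k\le k/N$. A counter standing at $k$ advances exactly when the next point lies in $A\setminus U_k$, which has probability at least $(a-k)/N$.

Consider the deficit $D_i=\max(\lfloor a\rfloor-k_i,0)$. Given the first $i-1$ data, the next datum lowers it by one with probability at least $D_{i-1}/N$, and otherwise leaves it unchanged. So

$$\mathbf E D_i\le(1-N^{-1})\,\mathbf E D_{i-1}.$$

Since $D_0\le N$ and $D_\ell$ is a nonnegative integer, $\Pr(D_\ell\ne0)\le\mathbf E D_\ell\le N(1-N^{-1})^\ell$. When $D_\ell=0$, we have $K(\eta)\ge\lfloor a\rfloor>a-1$. †

**Lemma 4 (main theorem).** *Let $\mu$ be any Borel probability measure on $I$, let $N,\ell$ be positive integers, and let $\alpha>0$. The learner $\Lambda_{N,\alpha}$ is $(\ell,\alpha)$-private. For every $A\in\mathfrak Y$, a sample $\eta$ of length $\ell$ drawn for $A$ satisfies*

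$$L_A(\eta)<\frac{3+2\alpha^{-1}}{N}$$

*except with probability at most $N(1-N^{-1})^\ell<Ne^{-\ell/N}$.*

*Proof.* Privacy is Lemma 2. Put $a=N\mu A$. By (1), the triangle inequality, and (2),

$$N\mu(A\triangle B_j)=|N\mu B_j-a|\le2|j-a|+1.$$

Take $j=K(\eta)+Z$ and average over $Z$. On the event of Lemma 3, the bound (3) gives

$$NL_A(\eta)\le2|K(\eta)-a|+2\mathbf E|Z|+1<3+2\alpha^{-1}.\qquad\dagger$$

## 5 Sample Sizes

It remains to read off Brown's bounds. The measure $\mu$ is still arbitrary.

**Lemma 5.** *Let $\alpha,\epsilon,\delta>0$, and let $N\ge2$ and $\ell\ge1$ be integers with*

$$N\ge\epsilon^{-1}(3+2\alpha^{-1}),\qquad \ell>\frac{\log\delta-\log N}{\log(1-N^{-1})}.$$

*Then $\Lambda_{N,\alpha}$ is $(\ell,\alpha)$-private and $(\ell,\epsilon,\delta)$-accurate. If $\alpha,\epsilon,\delta<1/4$, these conditions can be met with*

$$\ell<4\alpha^{-1}\epsilon^{-1}(\log\alpha^{-1}+\log\epsilon^{-1}+\log\delta^{-1}).$$

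*Proof.* The condition on $\ell$ says that $N(1-N^{-1})^\ell<\delta$, so the first claim follows from Lemma 4. For the second, put $t=(\alpha\epsilon)^{-1}>16$, $N=\lfloor3t\rfloor$, and $\ell=\lceil N\log(N/\delta)\rceil$. Both conditions hold, since $N>11t/4>(3\alpha+2)t$ and $Ne^{-\ell/N}\le\delta$. As $t/\delta>64$,

$$\ell<3t\log(t/\delta)+t\log27+1<4t\log(t/\delta).\qquad\dagger$$

This contains [6, Lemma 9], which assumes that $\mu$ is uniform and that $N>\epsilon^{-1}(3+24\alpha^{-1})$.

Privacy only compares samples of equal length, so a single learner may choose $N$ and $\alpha$ according to the length of its input.

**Lemma 6.** *(i) Let $h=h(\ell)$ be the largest positive integer with $\ell\ge20h^2\log h$. There is a learner which is $(\ell,h^{-1})$-private and $(\ell,h^{-1},h^{-1})$-accurate for every $\ell\ge1$.*

*(ii) There is a learner which is $(\ell,\ell^{-1/12})$-private and $(\ell,\,5\ell^{-7/12},\,\ell e^{-\ell^{1/3}/2})$-accurate for every $\ell\ge1$.*

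*Proof.* (i) If $h=1$, toss a fair coin between $\varnothing$ and $I$, for a loss of $1/2$. Otherwise apply Lemma 4 with $\alpha=h^{-1}$ and $N=4h^2$. Then $(3+2h)/N\le h^{-1}$ and $Ne^{-\ell/N}\le4h^{-3}\le h^{-1}$.

(ii) Apply Lemma 4 with $\alpha=\ell^{-1/12}$ and $N=\lceil\ell^{2/3}\rceil$. Then $(3+2\ell^{1/12})/N\le5\ell^{-7/12}$. Since $N\le\ell$ and $N\le2\ell^{2/3}$, we also have $Ne^{-\ell/N}\le\ell e^{-\ell^{1/3}/2}$. †

Part (i) extends the guarantee of [6, Lemma 10] to every measure. Part (ii) contains [6, Lemma 13]. That lemma has the same privacy parameter, assumes $\ell>24^4$, and allows loss and failure probability

$$3\left(6\ell^{-1/4}\log(g^{-1}-1)+g+\ell^{-1/3}\right)\qquad\text{and}\qquad4\left(1+\ell+\binom{\ell}{2}\right)e^{-\ell^{1/3}/8},$$

where $g=\frac12\bigl(1-\sqrt{1-24\ell^{-1/4}}\bigr)$. In that range $0<g<1/2$, so the first quantity exceeds $3\ell^{-1/3}>5\ell^{-7/12}$. The second exceeds $\ell e^{-\ell^{1/3}/2}$.

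## References

[1] N. Alon, R. Bassily, and S. Moran. "Limits of Private Learning with Access to Public Data". In: *NeurIPS* (2019). arXiv:1910.11519.

[2] N. Alon, R. Livni, M. Malliaris, and S. Moran. "Private PAC Learning Implies Finite Littlestone Dimension". In: *STOC* (2019), pp. 852–860.

[3] A. Beimel, H. Brenner, S. P. Kasiviswanathan, and K. Nissim. "Bounds on the Sample Complexity for Private Learning and Private Data Release". In: *Machine Learning* 94 (2014), pp. 401–437.

[4] A. Beimel, K. Nissim, and U. Stemmer. "Private Learning and Sanitization: Pure vs. Approximate Differential Privacy". In: *APPROX-RANDOM* (2013), pp. 363–378. Full version: arXiv:1407.2674.

[5] G. M. Benedek and A. Itai. "Learnability with Respect to Fixed Distributions". In: *Theoretical Computer Science* 86 (1991), pp. 377–389.

[6] L.C. Brown. "Private Learning of Linear Orders". Manuscript, April 2024. URL: https://math.berkeley.edu/~lc_brown/Logistic_Regression.pdf.

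[7] M. Cafaro, A. Coluccia, I. Epicoco, and M. Pulimeno. "Space-Efficient Private Estimation of Quantiles". 2025. arXiv:2502.20207. Also titled "Differentially-Private Frugal Estimation of Quantiles".

[8] K. Chaudhuri and D. Hsu. "Sample Complexity Bounds for Differentially Private Learning". In: *COLT*, PMLR 19 (2011), pp. 155–186.

[9] B. Doerr and L. A. Goldberg. "Adaptive Drift Analysis". In: *Algorithmica* 65 (2013), pp. 224–250.

[10] C. Dwork and V. Feldman. "Privacy-Preserving Prediction". In: *COLT* (2018). arXiv:1803.10266.

[11] C. Dwork, F. McSherry, K. Nissim, and A. Smith. "Calibrating Noise to Sensitivity in Private Data Analysis". In: *Theory of Cryptography* (2006).

[12] A. Ghosh, T. Roughgarden, and M. Sundararajan. "Universally Utility-Maximizing Privacy Mechanisms". In: *STOC* (2009).

[13] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. "Realizable Learning is All You Need". In: *COLT* (2022). Full version: arXiv:2111.04746.

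[14] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. "What Can We Learn Privately?" In: *SIAM Journal on Computing* 40 (2011). arXiv:0803.0924.

[15] Q. Ma, S. Muthukrishnan, and M. Sandler. "Frugal Streaming for Estimating Quantiles: One (or Two) Memory Suffices". 2014. arXiv:1407.1121.

[16] F. McSherry and K. Talwar. "Mechanism Design via Differential Privacy". In: *FOCS* (2007).
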